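\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the General Half-Trek Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Chen's general half-trek criterion for identifying coefficients of linear structural equation models, with or without cycles. The hard step is to show that a certain matrix is generically invertible. We do this by deleting one node at a time, using only row operations, so that no sum over treks is ever formed. We then give a self-contained proof of Chen's result that the criterion, combined with recursive decomposition, identifies every direct effect that can be identified non-parametrically.
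\end{abstract}

\section{Introduction}

A linear structural equation model (SEM) specifies which variables may affect one another and which error terms may be correlated. The identification problem asks which of its coefficients can be recovered from the covariance matrix. The half-trek criterion of \citet{fdd} is a graphical condition for recovering all the coefficients into a node. \citet{ctp} refined it to connected edge sets, and \citet[Theorem 1]{chen} extended it to arbitrary sets of edges with a common head. This last result is the general half-trek criterion (g-HTC).

Each of these criteria produces a linear system for the unknown coefficients, and the difficulty is to prove the system nonsingular. \citet{fdd} expand its determinant as a signed sum over systems of treks, which is a power series when the graph has cycles. They choose a half-trek system of minimal length and prove, in a separate combinatorial lemma, that its monomial cannot cancel. \citet{chen} refers to that proof and describes the changes needed. \citet{weihs} generalize the g-HTC, again by summing over treks, and \citet{cpb} reduce its acyclic case to the instrumental set theorem of \citet{bp}. For models with latent variables, \citet{barber} obtain nonsingularity from the Gessel--Viennot--Lindstr\"om lemma, and \citet{sd} from an extension of trek separation \citep{std}.

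In this paper, we replace these arguments with an induction on the number of nodes (Lemma \ref{lem:main}). It builds one choice of parameters at which the determinant is $\pm1$. Testing a determinant at one point is a standard device. What we believe to be new is the induction hypothesis, which lets each instrument contain arbitrary multiples of earlier error terms and is therefore preserved by row operations. The proof needs no trek rule, power series, minimal system or theorem on disjoint paths, and it treats cyclic and acyclic graphs alike.

The other ingredients are known. Subtracting identified effects from an instrument is the auxiliary variable method of \citet{cpb}, used also by \citet{weihs}. Like \citet{msd}, we write the half-trek matrix as a covariance between instruments and parents. Section \ref{sec:htc} contains the whole proof of the g-HTC. Section \ref{sec:decomp} adds the comparison with non-parametric methods \citep[Theorem 4]{chen}. There we follow Chen's outline, but prove the results on which it relies.

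\section{Preliminaries}

Let $G$ be a graph on a finite node set $V$, with directed and bidirected edges and no self-loops. Directed cycles are permitted. We write $Pa(w)$ for the parents of $w$ and $Sib(w)$ for the nodes joined to $w$ by a bidirected edge. The linear SEM of $G$ is
\[
X_w=\sum_{u\in Pa(w)}\lambda_{uw}X_u+\epsilon_w \qquad (w\in V),
\]
or $X=\Lambda^TX+\epsilon$. The error covariance matrix $\Omega$ has $\Omega_{uw}=0$ unless $u=w$ or $u\leftrightarrow w$. An \emph{instantiation} is a choice of $(\Lambda,\Omega)$ with $I-\Lambda$ invertible and $\Omega$ positive definite. It gives $X$ the covariance matrix $\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}$.

A statement holds \emph{generically} if it holds for all instantiations outside the zero set of some nonzero polynomial. A coefficient is \emph{identified} if it is generically equal to a rational function of $\Sigma$.\footnote{Genericity is explicit in \citet{fdd} and tacit in \citet{chen}. It cannot be dropped: in the graph $y\to p\to v$, $p\leftrightarrow v$, the instrument $y$ fails when $\lambda_{yp}=0$.}

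As in \citet{fdd}, a path may repeat nodes and may have no edges. In particular, each node is its own ancestor and descendant. Two nodes are \emph{connected} if a path without colliders joins them. Equivalently, an ancestor of one is equal to, or a sibling of, an ancestor of the other.

\section{Proving the General Half-Trek Criterion}
\label{sec:htc}

\subsection{Preliminary Definitions}

\begin{mydef}
\citep{fdd} A \emph{half-trek} from $y$ to $p$ is a path $y\to\cdots\to p$ or $y\leftrightarrow s\to\cdots\to p$. Its directed part, which may be a single node, is its \emph{right side}. A \emph{system of half-treks} from $Y$ to $P$ pairs the nodes of $Y$ bijectively with those of $P$ by half-treks. It has \emph{no sided intersection} if no two right sides share a node.
\end{mydef}

Let $htr(y)$ be the set of nodes at which a half-trek from $y$ can end. It contains $y$ and $Sib(y)$.

By the Cayley--Hamilton theorem, $(I-\Lambda)^{-1}$ is a linear combination of powers of $\Lambda$. So each $X_w$ is a linear combination of the errors of its ancestors, and therefore
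\begin{equation}
\label{eq:zero}
\begin{aligned}
\Cov(\epsilon_u,X_w)&=0 &&\text{unless } w\in htr(u),\\
\Cov(X_u,X_w)&=0 &&\text{unless $u$ and $w$ are connected.}
\end{aligned}
\end{equation}

\subsection{A Nonsingular Instantiation}

We write $\Cov(Z_Y,X_P)$ for the matrix with entries $\Cov(Z_y,X_p)$, where $y\in Y$ and $p\in P$. The empty matrix has determinant $1$.

\begin{lemma}
\label{lem:main}
Suppose that $G$ has a system of half-treks with no sided intersection from $Y$ to $P$. Then there are a total order $<$ on $V$ and an instantiation, with $\lambda_{uw}=0$ unless $u<w$, such that $\det\Cov(Z_Y,X_P)=\pm1$ for every family of the form
\begin{equation}
\label{eq:form}
Z_y=\epsilon_y+\sum_{w<y}c_{yw}\,\epsilon_w \qquad (y\in Y,\ c_{yw}\in\mathbb R).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $|V|$. If $P=Y$, take $\Lambda=0$, $\Omega=I$ and any order. The matrix is then triangular with unit diagonal.

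Otherwise, pick $p\in P\setminus Y$ and let $\pi$ be the half-trek ending at $p$. By cutting out cycles, we may assume that no right side repeats a node. Since $p$ starts no half-trek and the right sides are disjoint, $p$ occurs in the system only as the last node of $\pi$, and $\pi$ has at least one edge.

In each case below, we apply the induction hypothesis to $G-p$. We then put $p$ back as the last node of the order, with zero coefficients on its outgoing edges. This changes neither the other variables nor the form \eqref{eq:form}.

\emph{Case 1: $\pi$ ends with $q\to p$.} Deleting this edge leaves a system with no sided intersection in $G-p$, from $Y$ to $P'=(P\setminus\{p\})\cup\{q\}$. Extend its instantiation by $X_p=X_q+\epsilon_p$, where $\epsilon_p$ has variance $1$ and is uncorrelated with the other errors. Then $\Cov(Z_y,X_p)=\Cov(Z_y,X_q)$ for all $y$. So our matrix equals $\Cov(Z_Y,X_{P'})$, whose determinant is $\pm1$.

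\emph{Case 2: $\pi$ is the single edge $q\leftrightarrow p$.} Deleting $\pi$ leaves a system with no sided intersection in $G-p$, from $Y\setminus\{q\}$ to $P\setminus\{p\}$. Extend its instantiation by $X_p=\epsilon_p$, where $\epsilon_p$ has covariance $1$ with $\epsilon_q$, covariance $0$ with the remaining errors, and variance large enough to keep $\Omega$ positive definite. Then $\Cov(Z_y,X_p)$ is the coefficient of $\epsilon_q$ in $Z_y$. For each $y\in Y$ with $y>q$, replace $Z_y$ by $Z_y-c_{yq}Z_q$. This preserves both the determinant and the form \eqref{eq:form}. Column $p$ now has a $1$ in row $q$ and zeros elsewhere, and the complementary minor is $\pm1$ by the induction hypothesis.
\end{proof}

\subsection{General Half-Trek Criterion}

Fix a set $E$ of directed edges with common head $v$. Let $P$ be the set of their tails, and put
\[
R=Pa(v)\setminus P,\qquad W=htr(v)\cup\{w: w\text{ is connected to a node of }R\}.
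\]
Every child of a node in $W$ is again in $W$.

\begin{mydef}
\label{def:adm}
\citep{chen} A set $Y\subseteq V$ satisfies the \emph{g-HTC} for $E$ if
\begin{enumerate}[(i)]
\item $|Y|=|E|$,
\item $Y$ contains neither $v$ nor a sibling of $v$,
\item some system of half-treks from $Y$ to $P$ has no sided intersection, and
\item $R\cap htr(y)=\emptyset$ for all $y\in Y$.
\end{enumerate}
It is \emph{admissible} for $E$ if, in addition, $\lambda_{wy}$ is identified for all $y\in Y$ and $w\in Pa(y)\cap W$.
\end{mydef}

The last condition concerns the edges into $y$ that lie on a half-trek from $v$ or on a collider-free path between $y$ and $R$. In Chen's definition of an allowed node, these edges are identified by earlier applications of the criterion. We let them be identified by any means, so Chen's recursive form follows from the theorem below by induction on the number of applications.

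\begin{theorem}
\label{thm:main}
\citep[Theorem 1]{chen} If $Y$ is admissible for $E$, then the coefficients of $E$ are identified. Moreover, for $y\in Y$ and $p\in P$, let
\[
\mathbf A_{yp}=\begin{cases}[(I-\Lambda)^T\Sigma]_{yp},&y\in W,\\ \Sigma_{yp},&y\notin W,\end{cases}
\qquad
\mathbf b_{y}=\begin{cases}[(I-\Lambda)^T\Sigma]_{yv},&y\in W,\\ \Sigma_{yv},&y\notin W.\end{cases}
\]
Then $\mathbf A\,\Lambda_{P,v}=\mathbf b$, and $\mathbf A$ is generically invertible.
\end{theorem}

\begin{proof}
For each $y\in Y$, choose any set $K_y$ with $Pa(y)\cap W\subseteq K_y\subseteq Pa(y)$. Define
\begin{align*}
Z_y&=X_y-\sum_{w\in K_y}\lambda_{wy}X_w=\epsilon_y+\sum_{w\in Pa(y)\setminus K_y}\lambda_{wy}X_w,\\
U&=X_v-\sum_{p\in P}\lambda_{pv}X_p=\epsilon_v+\sum_{r\in R}\lambda_{rv}X_r.
\end{align*}
By (ii), (iv) and \eqref{eq:zero}, $U$ is uncorrelated with $\epsilon_y$. By \eqref{eq:zero}, it is also uncorrelated with $X_w$ for every $w\notin W$. Hence $\Cov(Z_y,U)=0$ for all $y\in Y$, that is,
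\begin{equation}
\label{eq:system}
\Cov(Z_Y,X_P)\,\Lambda_{P,v}=\Cov(Z_Y,X_v).
\end{equation}
The determinant of this system is a rational function of $(\Lambda,\Omega)$, defined at every instantiation. At the instantiation of Lemma \ref{lem:main}, all nonzero coefficients point forward in the order. So the $Z_y$ have the form \eqref{eq:form} there, and the determinant is $\pm1$. It is therefore generically nonzero.

First take $K_y=Pa(y)\cap W$. Every covariance in \eqref{eq:system} has the form $\Sigma_{yt}-\sum_{w\in K_y}\lambda_{wy}\Sigma_{wt}$, and these $\lambda_{wy}$ are identified. Solving the system identifies $\Lambda_{P,v}$.

Next take $K_y=Pa(y)$ for $y\in W$ and $K_y=\emptyset$ for $y\notin W$. This is permitted because a node outside $W$ has no parent in $W$. Then $Z_y$ is $\epsilon_y$ or $X_y$, respectively. Since $\epsilon=(I-\Lambda)^TX$, the system \eqref{eq:system} is exactly $\mathbf A\,\Lambda_{P,v}=\mathbf b$.
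\end{proof}

We use two choices of $K_y$ because $\mathbf A$ need not be computable from $\Sigma$, contrary to the proof sketch in \citet{chen}. For example, take the graph with edges $v\leftrightarrow h\to y\to v$, $u\to y$ and $u\leftrightarrow y$. Here $\lambda_{hy}=\Sigma_{hy}/\Sigma_{hh}$, so $\{y\}$ is admissible for $y\to v$. But $\mathbf A=\Sigma_{yy}-\lambda_{hy}\Sigma_{hy}-\lambda_{uy}\Sigma_{uy}$ involves the unidentified coefficient $\lambda_{uy}$. The instrument $X_y-\lambda_{hy}X_h$ avoids it, and Lemma \ref{lem:main} covers both instruments at once.

\section{Decomposition}
\label{sec:decomp}

We now assume that $G$ is acyclic and compare the criterion with non-parametric identification.

\subsection{C-Component Decomposition}

A \emph{c-component} is a connected component of the bidirected part of $G$. For $S\subseteq V$, let $G_S$ consist of the nodes $S\cup Pa(S)$, the directed edges with head in $S$, and the bidirected edges within $S$. Its \emph{sub-model} keeps the equations and error covariances of $S$, and makes each remaining node $w$ an independent variable of variance $\Sigma_{ww}$.

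\begin{lemma}
\label{lem:tian}
\citep{tian05} If $S$ is a c-component, the covariance matrix $\Sigma'$ of its sub-model is a rational function of $\Sigma$.
\end{lemma}

\begin{proof}
We use Tian's orthogonalization. In a topological order, let $\eta_w$ be the residual of the linear regression of $X_w$ on the earlier variables. Then $\eta=LX$ with $L$ unit triangular, and both $L$ and the diagonal matrix $\Delta=\Cov(\eta)$ are rational in $\Sigma$.

The earlier variables and the earlier errors span the same space, so $\eta_w$ is also the residual of $\epsilon_w$ on the earlier errors. Errors in $S$ are uncorrelated with those outside it. Hence $\eta_S=C\epsilon_S$ for some matrix $C$, that is, $L_{S,V}=C\,[(I-\Lambda)^T]_{S,V}$. These rows of $L$ therefore involve only nodes of $G_S$. Applied to the variables $X'$ of the sub-model, they again give $C\epsilon_S$.

Add identity rows for the other nodes of $G_S$ to obtain a unit triangular matrix $L'$. Then $L'X'$ has a diagonal covariance matrix $\Delta'$, with entries $\Delta_{ww}$ on $S$ and $\Sigma_{ww}$ elsewhere. So $\Sigma'=(L')^{-1}\Delta'(L')^{-T}$.
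\end{proof}

\subsection{Recursive C-Component Decomposition}

A \emph{descendant set} is a set of nodes closed under taking descendants. Removing one leaves the other equations intact and replaces $\Sigma$ by a submatrix. \emph{Recursive decomposition} repeatedly removes descendant sets and passes to the sub-models of c-components, in all possible ways, and applies Theorem \ref{thm:main} to each sub-model.\footnote{This is the procedure described in the text of \citet{chen} and used in the proof of Theorem 4 there. The pseudocode of Algorithm 2 recurses on $G$ minus a descendant set. We read it as recursing within each sub-model $G_S$, as that proof requires.} Every instantiation of a smaller graph arises from one of $G$, by setting the parameters of the deleted edges to zero. So, by Lemma \ref{lem:tian}, a coefficient identified in a sub-model is identified in $G$.

In the \emph{non-parametric model} of $G$, each $X_w$ is an arbitrary function of its parents, a noise term of its own, and one latent variable for each bidirected edge at $w$. The noise terms and latent variables are mutually independent. If the direct effect of $x$ on $y$ is identified in this model, then the observed distribution determines how $\mathbb E[X_y\mid do(X_{Pa(y)})]$ varies with the value assigned to $X_x$. This is the only consequence that we use.

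\begin{theorem}
\citep[Theorem 4]{chen} Let $x\to y$ be an edge of an acyclic graph $G$. If the direct effect of $x$ on $y$ is identified in the non-parametric model, then recursive decomposition identifies $\lambda_{xy}$.
\end{theorem}

\begin{proof}
Start with $S$ equal to the c-component of $y$. While some $w\in S$ is not an ancestor of $y$ in $G_S$, remove the descendants of $w$ from $G_S$, and replace $S$ by the c-component of $y$ in what remains. The new $S$ is smaller, and its nodes keep all their parents, so its sub-model again has graph $G_S$. When the process stops, $S$ is connected by bidirected edges, and each of its nodes has a directed path to $y$ within $S$.

If $S=\{y\}$, then $G_S$ contains only the edges into $y$. So $\{x\}$ is admissible for $x\to y$, and Theorem \ref{thm:main} identifies $\lambda_{xy}$.

If $|S|>1$, we contradict the hypothesis with a version of the parity construction of \citet{sp}. Choose a spanning tree $T$ of bidirected edges on $S$, and a spanning tree $F$ of directed edges on $S$, all pointing towards $y$. Give the edges of $T$ independent uniform signs, and let $\xi_w$ be the product of the signs at $w$. With independent standard normal noise terms $N_w$, define
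\[
H_w=\xi_w\prod_{u\to w\in F}\sgn X_u\quad(w\in S),
\qquad
X_w=\begin{cases}|N_w|\,H_w,&w\in S\setminus\{y\},\\ N_w,&w\notin S.\end{cases}
\]
Complete this to two models, with $X_y=X_x+N_y$ in the first and $X_y=H_yX_x+N_y$ in the second.

Without intervention, substitution along $F$ gives $H_y=\prod_{w\in S}\xi_w=1$ almost surely, because each edge sign occurs twice. So the two models have the same observed distribution.\footnote{This distribution has a positive density. The signs of the $X_w$ with $w\in S\setminus\{y\}$ determine the corresponding $\xi_w$, and these determine the $|S|-1$ edge signs, working inward from the leaves of $T$. The correspondence is thus a bijection, so the $X_w$ with $w\ne y$ are independent standard normal variables.} Now fix the parents of $y$ by intervention, with $X_x=t$. Then $H_y$ is a constant multiple of $\xi_y$, which has mean zero because $T$ has an edge at $y$. The mean of $X_y$ is $t$ in the first model and $0$ in the second, so the direct effect is not identified.
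\end{proof}

\section{Conclusion}

The general half-trek criterion follows from one orthogonality relation and one induction. Each step of the induction deletes an endpoint that is not an instrument, which either leaves the matrix unchanged or removes a row and a column. When no such endpoint remains, the matrix can be made triangular. Taking $E$ to be all the edges into $v$, the same argument proves the original criterion of \citet{fdd}.

\end{document}
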